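# A SECOND-ORDER DENJOY–YOUNG–SAKS THEOREM AND SENSITIVITY IN SET-VALUED VECTOR OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the second-order tangent sets of an arbitrary subset of $\mathbb R^n$ at almost every point that it shares with a $C^1$ hypersurface, and in almost every tangent direction. Either the asymptotic second-order cones in this direction and its opposite fill the space, or they are the same hyperplane or half-space. In the latter case, the second-order contingent set is the translate of that cone by a quadratic form. Along a $C^2$ submanifold of any codimension, the translation formula holds almost everywhere, and we determine which measurable fields of cones occur.

We apply this to an arbitrary feasible map $F:\mathbb R^p\rightrightarrows\mathbb R^q$, at $\mathcal H^{p+q-1}$-almost every point satisfying Shi's first-order qualification and in almost every tangent direction. If an asymptotic qualification holds in this direction and its opposite, we compute the second-order contingent derivative of the proper perturbation map exactly, without any domination property. Otherwise, the derivative of the profile map is the whole space in one of the two directions. Finally, suppose that the radial-asymptotic qualification holds throughout a continuous full-dimensional sheet of the frontier, in the zero direction and in all properly minimal first-order directions. We prove that the sheet is then locally convex on a dense open set.

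**Key words:** *second-order tangent sets, Denjoy–Young–Saks theorem, radial-asymptotic derivatives, proper perturbation map, second-order sensitivity analysis, rectifiability*

**Mathematics Subject Classification:** *49J53, 90C31, 90C29, 26B05, 28A75*

## 1 Introduction

Sensitivity analysis in vector optimization describes how the efficient frontier moves with a parameter. Let $F(u)$ be the feasible set in the objective space, let $K$ be the ordering cone, and put $P(u)=\mathrm{PrMin}_KF(u)$. The first-order theory goes back to Tanino [19] and Shi [17]. The basic second-order objects are the contingent sets (see [3]) and the asymptotic cones of Penot [13]. Wang and Li [22] gave conditions for the inclusion

$$\mathrm{PrMin}_KD^2F(z,\bar z)(u)\subseteq D^2P(z,\bar z)(u).\tag{1.1}$$

Tung [20] introduced the radial-asymptotic derivative $D^2_SF$ and deduced (1.1) from the domination property $F\subseteq P+K$ and the qualification $D_S^2F(z,\bar z)(0)\cap(-K)=\{0\}$. Later second-order results under qualification or semi-derivability assumptions can be found in [4, 14]. Such results do not tell us what the two sides of (1.1) look like for a general map, how far apart they can be, or how restrictive the qualification is.

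At first order there is a structure theorem that needs no hypotheses. It is the geometric form of the Denjoy–Young–Saks theorem, due to Kolmogorov, Verchenko and Roger (see [15] and [16, Chapter IX]). At $\mathcal H^{n-1}$-almost every point of any subset of $\mathbb R^n$, the contingent cone is a hyperplane, a half-space or the whole space. We prove a second-order counterpart and apply it to the three questions above.

- **Structure** (Theorems 3.3 and 3.4). Along a $C^2$ graph, the second-order contingent set of any set is almost everywhere a translate of its asymptotic cone. Every measurable field of cones with the necessary invariances occurs. Along a $C^1$ graph the same formula holds almost everywhere, provided that the asymptotic cones in two opposite directions lie, modulo the tangent space, in a pointed closed convex cone.
- **Sensitivity** (Theorem 4.1). Consider $\mathcal H^{p+q-1}$-almost every point satisfying Shi's qualification, and almost every tangent direction. Under a two-sided asymptotic qualification, the left side of (1.1) is an explicit hyperplane. The right side is either this hyperplane or the half-space above it, and we say which. Without that qualification, the derivative of $F+K$ has no minimal points in one of the two directions.
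- **Rigidity** (Theorem 5.2). Suppose that the radial-asymptotic qualification holds at all points of a continuous full-dimensional sheet of the frontier, in the zero direction and in all properly minimal first-order directions. Then the sheet is locally convex on a dense open set.

The first two results are almost-everywhere statements, so they do not replace pointwise criteria at a prescribed point.

The closest earlier results known to us are the second-order rectifiability theorems of Alberti [1] and of Menne and Santilli [12]. Those start from convexity or from touching balls, which control all directions at once. We assume first-order rectifiability, but need only conditions along single lines, in a set of directions of positive measure and with no uniformity. We also compute the tangent sets of the whole set, which depend on parts of measure zero. Almost-everywhere theorems for Peano derivatives in one variable go back to Marcinkiewicz and Zygmund [11].

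Several ideas in the proofs are borrowed. Proposition 3.1 uses an anisotropic form of Cassels' lemma on limsup sets [5]. The comparison of Taylor polynomials in Lemma 3.2 follows Liu and Tai [10]. Theorem 3.4 rests on Falconer's sets with prescribed projections [6]. Section 5 uses Riesz's rising sun construction, and its conclusion is in the spirit of Tietze's theorem on locally supported sets (see [21]).

Section 2 fixes the notation. Section 3 treats arbitrary sets. Section 4 contains the sensitivity results, with examples on their sharpness. Section 5 is devoted to the rigidity theorem.

## 2 Preliminaries

All spaces are Euclidean. We write $|\cdot|$ for both the norm and Lebesgue measure, $\mathcal H^m$ for Hausdorff measure, and $B$ for the open unit ball. Cones contain $0$ and need not be convex. For $A\subseteq\mathbb R^n$, $z\in\mathrm{cl}A$ and $\bar z\in\mathbb R^n$, consider sequences such that

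$$z+t_j\bar z+s_jw_j\in A,\qquad t_j\to0^+,\quad s_j>0,\quad w_j\to w.\tag{2.1}$$

**Definition 2.1** (see [3, 13, 17, 20]).

(i) The second-order contingent set $T^2(A,z,\bar z)$ consists of the limits $w$ in (2.1) with $s_j=t_j^2/2$.

(ii) The asymptotic second-order cone $T''(A,z,\bar z)$ consists of the limits $w$ in (2.1) with $s_j/t_j\to0$ and $t_j^2/s_j\to0$.

(iii) Let $F:\mathbb R^p\rightrightarrows\mathbb R^q$ and $A=\mathrm{gr}F$. The maps $DF(z)$, $D^2F(z,\bar z)$ and $D_A^2F(z,\bar z)$ have as graphs the contingent cone of $A$ at $z$, $T^2(A,z,\bar z)$ and $T''(A,z,\bar z)$, respectively.

(iv) The graph of the radial-asymptotic derivative $D_S^2F(z,\bar z)$ consists of the limits in (2.1) with $w_j=(u_j,v_j)$ and $s_ju_j\to0$. The TP-derivative is $D_SF(z)=D_S^2F(z,0)$.

The sets in (i) and (ii) are closed, and do not change when $A$ is replaced by its closure.

Let $p,q\ge1$, and let $K\ne\{0\}$ be a pointed closed convex cone in $\mathbb R^q$. A point $y\in Y\subseteq\mathbb R^q$ belongs to $\mathrm{PrMin}_KY$ if $(Y-y)\cap(-K')=\{0\}$ for some convex cone $K'\neq\mathbb R^q$ with $K\setminus\{0\}\subseteq\mathrm{int}K'$ (see [9]). By enlarging a compact base of $K$, we obtain pointed closed convex cones $K_i$ such that

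$$K\setminus\{0\}\subseteq\mathrm{int}K_i,\qquad \mathrm{dist}(v,K)\le|v|/i\quad(v\in K_i).\tag{2.2}$$

We use three qualifications at $z\in\mathrm{gr}F$:

$$\begin{aligned}
&\text{(SQ)}&& D_SF(z)(0)\cap(-K)=\{0\},\\
&\text{(AQ)}&& D_A^2F(z,\bar z)(0)\cap(-K)=\{0\},\\
&\text{(RQ)}&& D_S^2F(z,\bar z)(0)\cap(-K)=\{0\}.
\end{aligned}$$

The first is Shi's and the third is that of [20]. Clearly (RQ) implies (AQ). In any direction it also implies (SQ), since $t_j=o(s_j)$ is allowed in (2.1). Let $\Gamma$ be the set of points of $\mathrm{gr}F$ satisfying (SQ).

Fix a unit vector $e\in K$. A point $(u,y)$ will also be written as $(x,\tau)$, where

$$\tau=\langle y,e\rangle,\qquad x=(u,y-\tau e)\in\mathbb R^p\times e^\perp\cong\mathbb R^{p+q-1}.\tag{2.3}$$

**Lemma 2.2.** *Let $\Gamma_\varepsilon$ be the set of $(u_0,y_0)\in\mathrm{gr}F$ such that*

$$|u-u_0|+\mathrm{dist}(y-y_0,-K)\ge\varepsilon|y-y_0|\quad\text{whenever }y\in F(u),\ |u-u_0|<\varepsilon.\tag{2.4}$$

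*Then $\Gamma=\bigcup_{i}\Gamma_{1/i}\subseteq\mathrm{gr}P$. If $(x,\tau),(x',\tau')\in\Gamma_\varepsilon$ and $|x-x'|<\varepsilon$, then $|\tau-\tau'|\le2|x-x'|/\varepsilon$.*

*Proof.* If (2.4) fails for every $\varepsilon$, dividing by $|y-y_0|$ and passing to a subsequence gives a unit vector in $D_SF(z)(0)\cap(-K)$. Conversely, (2.4) excludes such a vector.

Taking $u=u_0$ in (2.4) shows that $y_0\in P(u_0)$, with $K'=K_i$ for any $i>1/\varepsilon$. Finally, if $\tau'<\tau$, apply (2.4) at $(x,\tau)$ to the point $(x',\tau')$. Its left side is at most $2|x-x'|$, and its right side is at least $\varepsilon(\tau-\tau')$. □

We use the following classical facts. A Lipschitz function agrees with a $C^1$ function, and a $C^{1,1}$ function agrees with a $C^2$ function, outside a set of arbitrarily small measure [7, 3.1.15–3.1.16]. In particular, countably many $C^1$ graphs $\tau=g(x)$ cover $\mathcal H^{p+q-1}$-almost all of $\Gamma$.

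## 3 Second-Order Tangent Sets Almost Everywhere

In this section $A\subseteq\mathbb R^m\times\mathbb R^k$ is arbitrary, $m,k\ge1$, and $g\in C^1(\mathbb R^m,\mathbb R^k)$. Put

$$E=\{x:(x,g(x))\in\mathrm{cl}A\}.$$

For $x\in E$ and $h\in\mathbb R^m$, write

$$z=(x,g(x)),\qquad\bar z=(h,g'(x)h),\qquad\pi_x(w',w'')=w''-g'(x)w'.$$

Thus $\ker\pi_x$ is the tangent space of the graph of $g$. We begin with a smooth graph.

**Proposition 3.1.** *Let $g\in C^2$. For almost every $(x,h)\in E\times\mathbb R^m$ there is a closed cone $N\subseteq\mathbb R^k$ such that*

$$T''(A,z,\pm\bar z)=\pi_x^{-1}(N),\qquad T^2(A,z,\pm\bar z)=\pi_x^{-1}\big(g''(x)(h,h)+N\big).\tag{3.1}$$

*Moreover, for either sign of $\bar z$,*

$$\pi_xw\in N\quad\text{whenever (2.1) holds with }s_j\to0\text{ and }t_j^2/s_j\to0.\tag{3.2}$$

*Proof.* Let $\Phi(x,y)=(x,y-g(x))$. If $w$ is bounded, $s\to0$ and $t^2=O(s)$, then

$$\Phi(z+t\bar z+sw)=(x,0)+t(h,0)+s(w',\pi_xw)-\tfrac12t^2\big(0,g''(x)(h,h)\big)+o(s).$$

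A corresponding expansion holds for $\Phi^{-1}$. Hence we may assume that $g=0$.

For $h\ne0$ and $s>0$, let $\Delta_s=\Delta_s^h$ be the linear map that multiplies $h$ by $\sqrt s$ and $h^\perp$ by $s$. The sets $x+\Delta_sB$ are comparable to the balls of a metric for which Lebesgue measure is doubling. The density theorem therefore holds for them [8, Theorem 1.8].

Let $\Lambda(x,h)$ be the set of all limits of sequences

$$\big(\Delta_{s_j}^{-1}(x_j-x),\,y_j/s_j\big),\qquad (x_j,y_j)\in A,\quad s_j\to0^+.$$

It is closed and invariant under the maps $(\zeta,\nu)\mapsto(\Delta_s\zeta,s\nu)$.

*Step 1: for almost every $(x,h)$, $\Lambda(x,h)=\mathbb R^m\times N$ for a closed cone $N$.*

For almost every pair, $x$ is a density point of $E$ with respect to the sets $x+\Delta_s^hB$. Then $\mathbb R^m\times\{0\}\subseteq\Lambda(x,h)$.

Let $V$ run through a countable base of the unit sphere of $\mathbb R^k$, and let $O$ run through the open balls of $\mathbb R^m$ with rational center and radius. Define

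$$U_\varepsilon^h(V,O)=\bigcup\big\{c-\Delta^h_{|y|}O:\ (c,y)\in A,\ 0<|y|<\varepsilon,\ y/|y|\in V\big\}$$

and $L^h(V,O)=\bigcap_{\varepsilon>0}U^h_\varepsilon(V,O)$.

Fix $h,V,O,O'$ and $\varepsilon$. If $x\in L^h(V,O)$, then for arbitrarily small $s$ the set $x+\Delta_s(O-O')$ contains a translate of $-\Delta_sO'$ lying in $U^h_\varepsilon(V,O')$. This translate occupies a fixed proportion of it. So $x$ is not a density point of the complement of $U_\varepsilon^h(V,O')$. Consequently $L^h(V,O)\setminus U_\varepsilon^h(V,O')$ is null, and so is $L^h(V,O)\setminus L^h(V,O')$.

The condition $x\in L^h(V,O)$ defines a $G_\delta$ set of pairs $(x,h)$. By Fubini's theorem, for almost every pair and every $V$, this condition does not depend on $O$.

Take such a pair, and suppose that $(\zeta,\omega)\in\Lambda(x,h)$ with $|\omega|=1$. Then $x\in L^h(V,O)$ for all $V\ni\omega$ and $O\ni\zeta$, and hence for all $V\ni\omega$ and all $O$. A diagonal argument gives $\mathbb R^m\times\{\omega\}\subseteq\Lambda(x,h)$. By the invariance of $\Lambda$, Step 1 follows. We have also shown that, for a unit vector $\omega$,

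$$\omega\in N\iff x\in L^h(V,B)\ \text{ for every }V\ni\omega.\tag{3.3}$$

*Step 2: computation of the tangent sets.*

Suppose that (2.1) holds with $s_j\to0$ and $t_j^2=O(s_j)$. Then $\Delta_{s_j}^{-1}(t_jh+s_jw_j')$ is bounded, so $w''\in N$. This proves (3.2) and both inclusions "$\subseteq$" in (3.1).

Conversely, let $w=(\alpha h+\ell,\nu)$ with $\ell\perp h$ and $\nu\in N$, and let $\beta>0$. Since $(\beta h+\ell,\nu)\in\Lambda(x,h)$, the set $A$ contains points

$$z+\beta_j\sqrt{s_j}\,\bar z+s_j(\ell_j,\nu_j),\qquad (\beta_j,\ell_j,\nu_j)\to(\beta,\ell,\nu),\quad s_j\to0^+.$$

With $t_j=\beta_j\sqrt{s_j}-\alpha s_j$, they have the form (2.1), and $t_j^2/s_j\to\beta^2$, $s_j/t_j\to0$. The choice $\beta=\sqrt2$ gives $w\in T^2(A,z,\bar z)$. A diagonal sequence with $\beta\to0$ gives $w\in T''(A,z,\bar z)$. Since $\Delta^{-h}_s=\Delta_s^h$, the same cone serves for $-\bar z$. □

The next lemma obtains smoothness from one-sided bounds along lines. For $f\in C^1$, put

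$$R_f(x,x')=f(x')-f(x)-f'(x)(x'-x).$$

For scalar $f$ and a closed set $Z\subseteq\mathbb R^m$, let $\mathcal B_i$ be the set of $(x,h)\in Z\times\mathbb R^m$ such that

$$R_f(x,x+th)\ge-it^2\quad\text{whenever }|t|\le1/i\text{ and }x+th\in Z.$$

Its complement in $Z\times\mathbb R^m$ is $\sigma$-compact. Hence $\mathcal B(f,Z)=\bigcup_i\mathcal B_i$ is a Borel set.

**Lemma 3.2.** *Let $Z^*$ be the set of $x$ for which $\{h:(x,h)\in\mathcal B(f,Z)\}$ has positive measure. Then almost all of $Z^*$ is covered by countably many sets $\{f=f_i\}$ with $f_i\in C^2(\mathbb R^m)$.*

*Proof.* Put $\theta=1/24$. Let $\mathcal G_l$ be the closed set of pairs $(x,h)$ such that

$$\big|\{t\in(0,r):|R_f(x,x+th)|\le lt^2\}\big|\ge(1-\theta)r\qquad(0<r\le1/l).$$

We first show that almost every pair in $\mathcal B_i$ belongs to some $\mathcal G_l$. Fix $h\ne0$ and $x_0$, and set $\phi(s)=f(x_0+sh)+is^2$. Let $J$ consist of those $s$, in a given interval of length $1/i$, for which $(x_0+sh,h)\in\mathcal B_i$. For $s,s'\in J$, both $R_\phi(s,s')$ and $R_\phi(s',s)$ are nonnegative. Their sum is $(\phi'(s')-\phi'(s))(s'-s)$.

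Thus $\phi'|_J$ is nondecreasing, and it extends to a monotone function on the interval. At a point $s\in J$ where this extension is differentiable, $R_\phi(s,s')=O(|s'-s|^2)$ for $s'\in J$. Almost every point of $J$ is such a point and is also a density point of $J$. Fubini's theorem gives the assertion.

By exhaustion, it now suffices to show that each Borel set $Z'\subseteq Z^*$ of positive measure meets some set $\{f=\tilde f\}$, with $\tilde f\in C^2$, in positive measure. For some $l$, the set $\mathcal G_l\cap(Z'\times\mathbb R^m)$ has positive measure. The density theorem in the variable $h$ gives a rational ball $D$ and a compact set $Z''\subseteq Z'$ of positive measure such that

$$|\{h\in D:(x,h)\in\mathcal G_l\}|\ge(1-\theta)|D|\qquad(x\in Z'').$$

Choose $L$ so that $|D\cap(D+v)|\ge\frac34|D|$ for $|v|\le2/L$. We may assume that $\mathrm{diam}Z''\le1/(lL)$.

Let $x,x'\in Z''$ be distinct, and put $r=L|x-x'|$. Call $h\in D$ bad for $(x,t)$ if $|R_f(x,x+th)|>lt^2$. Averaged over $t\in(r/2,r)$, the proportion of bad vectors is at most $3\theta$. So for some such $t$, the proportions for $x$ and for $x'$ add up to at most $6\theta=1/4$.

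The balls $x+tD$ and $x'+tD$ overlap in at least three quarters of their measure. Hence the affine function $R_f(x,\cdot)-R_f(x',\cdot)$ is bounded by $2lr^2$ in absolute value on at least half of $x+tD$. Its gradient is therefore $O(r)$, and its value at $x'$ is $O(r^2)$. That is,

$$|f'(x)-f'(x')|\le C|x-x'|,\qquad|R_f(x,x')|\le C|x-x'|^2,$$

with $C$ independent of $x,x'$. By Whitney's extension theorem [18, Chapter VI, Theorem 4], $f|_{Z''}$ has a $C^{1,1}$ extension. This extension agrees with a $C^2$ function on a subset of $Z''$ of positive measure. □

We return to $g\in C^1$. By exhaustion, choose maps $g_i\in C^2$ such that

$$\mathrm{Reg}(g)=\bigcup_i\{g=g_i\}$$

contains almost all of $\{g=\tilde g\}$ for every $\tilde g\in C^2$. Almost everywhere on $\{g=g_i\}$ we have $g'=g_i'$, and we write $g''=g_i''$ there. This is well defined almost everywhere on $\mathrm{Reg}(g)$.

**Theorem 3.3.** *Let $A$ be arbitrary and $g\in C^1$. The following hold for almost every $(x,h)\in E\times\mathbb R^m$.*

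(i) *If $x\in\mathrm{Reg}(g)$, then (3.1) and (3.2) hold for a closed cone $N$.*

(ii) *If $x\notin\mathrm{Reg}(g)$, then no pointed closed convex cone contains $\pi_x\big(T''(A,z,\bar z)\cup T''(A,z,-\bar z)\big)$.*

(iii) *If $x\notin\mathrm{Reg}(g)$ and $k=1$, then $T''(A,z,\bar z)\cup T''(A,z,-\bar z)=\mathbb R^{m+1}$. Moreover, for some sign $\sigma$,*

$$(0,-1)\in T''(A,z,\sigma\bar z),\qquad T^2\big(A+(\{0\}\times\mathbb R_+),z,\sigma\bar z\big)=\mathbb R^{m+1}.$$

*In particular, for $k=1$, either the two asymptotic cones fill the space, or they are the same hyperplane or half-space and*

$$T^2(A,z,\pm\bar z)=\big(0,g''(x)(h,h)\big)+T''(A,z,\bar z).$$

*Proof.* (i) Apply Proposition 3.1 to each $g_i$.

(ii) Suppose that a pointed closed convex cone $C$ contains the set in question. Choose a basis $\lambda_1,\dots,\lambda_k$ of rational vectors that are strictly positive on $C\setminus\{0\}$. We claim that

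$$(x,h)\in\bigcap_{i=1}^k\mathcal B(\langle\lambda_i,g\rangle,E).\tag{3.4}$$

Otherwise, for some $i$ there are $t_j\to0$, all of one sign, with $x+t_jh\in E$ and $\langle\lambda_i,R_j\rangle/t_j^2\to-\infty$, where $R_j=R_g(x,x+t_jh)$. Then $t_j^2=o(|R_j|)$ and $|R_j|=o(|t_j|)$. For a cluster point $\nu$ of $R_j/|R_j|$, the vector $(0,\nu)$ lies in one of the two asymptotic cones, while $\langle\lambda_i,\nu\rangle\le0$. This contradiction proves (3.4).

If the Borel set in (3.4) had positive measure over $E\setminus\mathrm{Reg}(g)$, Lemma 3.2 would give a $C^2$ map agreeing with $g$ on a subset of $E\setminus\mathrm{Reg}(g)$ of positive measure. This is impossible. Since there are only countably many rational bases, (ii) follows.

(iii) By the density theorem and Egorov's theorem, almost all of $E\setminus\mathrm{Reg}(g)$ is covered by countably many compact subsets $Z$ such that

$$\mathrm{dist}(x'+v,E)=o(|v|)\quad\text{as }v\to0,\text{ uniformly in }x'\in Z.\tag{3.5}$$

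By Lemma 3.2, $\mathcal B(g,Z)$ and $\mathcal B(-g,Z)$ are null. Take $(x,h)\in Z\times\mathbb R^m$ outside them. Replacing $h$ by $-h$ if necessary, we find $t_j\to0^+$ such that

$$x+t_jh\in Z,\qquad s_j:=-R_g(x,x+t_jh)>0,\qquad t_j^2/s_j\to0.$$

Also $s_j=o(t_j)$. Given $w'$, (3.5) provides points $x_j=x+t_jh+s_jw'+o(s_j)$ of $E$. Since $g\in C^1$,

$$g(x_j)=g(x)+t_jg'(x)h+s_j\big(g'(x)w'-1\big)+o(s_j).$$

So the closed cone $T''(A,z,\bar z)$ contains $\{\pi_x=-1\}$, and hence the half-space $\{\pi_x\le0\}$. In the same way, the fact that $(x,h)\notin\mathcal B(-g,Z)$ puts $\{\pi_x\ge0\}$ into one of the two cones.

Finally, (3.5) provides points $\tilde x_j=x+t_jh+\frac12t_j^2w'+o(t_j^2)$ of $E$. They satisfy

$$g(\tilde x_j)=g(x)+t_jg'(x)h-s_j+O(t_j^2).$$

For any $w''\in\mathbb R$, this is eventually smaller than $g(x)+t_jg'(x)h+\frac12t_j^2w''$. The second displayed relation in (iii) follows. □

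The cone $N$ in (3.1) depends on $h$ only through the line $\mathbb Rh$. The next theorem shows that there is no further restriction on a measurable field of cones.

**Theorem 3.4.** *Let $g\in C^2$, and let $N(x,h)\subseteq\mathbb R^k$ be closed cones depending measurably on $x\in\mathbb R^m$ and on the line $\mathbb Rh$. Then there is a closed set $A$, consisting of the graph of $g$ and countably many other points, for which (3.1) holds almost everywhere with $N=N(x,h)$.*

*Proof.* We may assume that $g=0$. Identify directions with unit vectors up to sign. Let $\mu$ be the product of Lebesgue measure and the uniform probability measure on directions.

*Claim.* For every set $\mathcal S$ of finite $\mu$-measure and every $\eta>0$, there are finitely many pairs $(c,s)\in\mathbb R^m\times(0,\eta)$ such that the set

$$W=\{(x,h):x\in c+\Delta^h_sB\text{ for one of these pairs}\}$$

satisfies $\mu(W\triangle\mathcal S)<\eta$.

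The sets with this property are closed under finite unions and under limits in measure. So we may take $\mathcal S=I\times D$, where $I$ is a cube and $D$ is a Borel set of directions. Let $I_0=[0,1]^m$.

Falconer's theorem [6] states that, for $m\ge2$ and any jointly measurable family $G_h\subseteq h^\perp$, some Borel set has orthogonal projection onto $h^\perp$ equal to $G_h$, up to a null set, for almost every $h$. Let $G_h$ be the projection of $I_0$ for $h\in D$, and let it be empty otherwise. The set function

$$Y\mapsto\mu^*\{(x,h)\in I_0\times D:x\in Y+\mathbb Rh\}$$

is a Choquet capacity. Hence, given $\eta'>0$, the capacitability theorem yields a compact subset $Y$ of Falconer's set such that

$$\int_D|I_0\setminus(Y+\mathbb Rh)|\,dh<\eta'.$$

The projection $Y_h$ of $Y$ onto $h^\perp$ is null for almost every $h\notin D$. For $m=1$ there is only one direction, and we take $Y=\{0\}$.

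Let $Y\cup I_0\subseteq RB$. Divide $I$ into cubes $b+\ell I_0$, with $\ell$ small, and put $s=(4R\ell)^2$. As centers $c$, take a finite $s/3$-net of each set $b+\ell Y$. Every point of $b+\ell\big(I_0\cap(Y+\mathbb Rh)\big)$ lies in one of the sets $c+\Delta_s^hB$. Thus $\mu(\mathcal S\setminus W)\le\eta'|I|$.

Each section $W_h$ lies within distance $O(\ell)$ of $I$. For $h\notin D$, its measure is at most $10R|I|$ times the $(m-1)$-dimensional measure of the $s/\ell$-neighborhood of $Y_h$. Since $s/\ell\to0$, dominated convergence gives $\mu(W\setminus\mathcal S)\to0$ as $\ell\to0$. This proves the claim.

Now let $\Omega_j$ be a finite $1/j$-net of the unit sphere $S^{k-1}$. For $\omega\in\Omega_j$, apply the claim with $\eta=2^{-j}/\#\Omega_j$ to

$$\mathcal S_{j,\omega}=\{(x,h):|x|\le j,\ \mathrm{dist}(\omega,N(x,h)\cap S^{k-1})\le1/j\}.$$

Call the resulting set $W_{j,\omega}$. Let $A$ consist of $\mathbb R^m\times\{0\}$ and all the resulting points $(c,s\omega)$. It is closed, because each stage is finite and the heights tend to zero.

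By the Borel–Cantelli lemma, for almost every $(x,h)$ and all large $j$, membership in $W_{j,\omega}$ is equivalent to membership in $\mathcal S_{j,\omega}$. By (3.3), the cone associated with $A$ is then $N(x,h)$. □

**Remark 3.5.** For $k=1$ and $m\ge2$, we may prescribe $N=\{0\}$ on half of the directions and $N=\mathbb R$ on the others. At almost every point of the graph, no ball touches the resulting set from outside. Nevertheless, its second-order contingent sets are hyperplanes in half of the directions.

## 4 Sensitivity Analysis for Arbitrary Feasible Maps

Let $F:\mathbb R^p\rightrightarrows\mathbb R^q$ be any map, let $P(u)=\mathrm{PrMin}_KF(u)$, and put $m=p+q-1$. We omit the arguments $(z,\pm\bar z)$ from second-order derivatives when they are clear.

**Theorem 4.1.** *At $\mathcal H^m$-almost every $z\in\Gamma$, there are a vector $\lambda\in\mathbb R^q$ strictly positive on $K\setminus\{0\}$, a vector $\xi\in\mathbb R^p$, and a quadratic form $Q_z$ on the hyperplane*

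$$T_z=\{(\bar u,\bar v):\langle\lambda,\bar v\rangle=\langle\xi,\bar u\rangle\}\subseteq\mathrm{gr}DP(z),$$

*with the following property. For almost every $\bar z\in T_z$, put*

$$H(u)=\{v:\langle\lambda,v\rangle=\langle\xi,u\rangle+Q_z(\bar z)\}.$$

*Then exactly one of two cases occurs.*

(I) *Condition* (AQ) *holds for both $\bar z$ and $-\bar z$. For both directions and all $u$,*

$$D^2(F+K)(u)=D^2F(u)+K=H(u)+K,\tag{4.1}$$

$$\mathrm{PrMin}_KD^2(F+K)(u)=\mathrm{PrMin}_KD^2F(u)=H(u),\tag{4.2}$$

$$D^2P(u)=\begin{cases}H(u),&\text{if }D_A^2P(0)\cap K=\{0\},\\ H(u)+K,&\text{otherwise.}\end{cases}\tag{4.3}$$

*In this case* (RQ) *holds if $Q_z(\bar z)>0$ and fails if $Q_z(\bar z)<0$.*

(II) *For at least one of $\bar z$ and $-\bar z$,* (AQ) *fails and $D^2(F+K)(u)=\mathbb R^q$ for all $u$.*

*Proof.* By Lemma 2.2, it suffices to consider the points of $\Gamma$ on one $C^1$ graph $\tau=g(x)$ in the coordinates (2.3). Write

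$$\pi_x(u,v)=\langle\lambda,v\rangle-\langle\xi,u\rangle,$$

so that $\langle\lambda,e\rangle=1$. Since $\Gamma\subseteq\mathrm{gr}P$, the density theorem gives $T_z=\ker\pi_x\subseteq\mathrm{gr}DP(z)$ at almost every such point.

If $\lambda$ were not strictly positive on the convex set $K\setminus\{0\}$, it would vanish at some $\kappa$ in this set. Then $-\kappa\in DF(z)(0)\subseteq D_SF(z)(0)$, contrary to (SQ).

Apply Theorem 3.3 to $\mathrm{gr}F$ and to $\mathrm{gr}P$. If $x\notin\mathrm{Reg}(g)$, part (iii) gives (II), and we may set $Q_z=0$.

Let $x\in\mathrm{Reg}(g)$, and put $Q_z(\bar z)=g''(x)(h,h)$. We obtain closed cones $N_P\subseteq N_F\subseteq\mathbb R$ such that, for $G=F$ and $G=P$,

$$D^2G(u)=H(u)+N_Ge,\qquad D_A^2G(0)=\{v:\langle\lambda,v\rangle\in N_G\}.\tag{4.4}$$

The inclusion $D^2F(u)+K\subseteq D^2(F+K)(u)$ always holds. So if $-1\in N_F$, we are in case (II).

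Assume now that $N_F\subseteq\mathbb R_+$. Then (4.4) gives (AQ) for both signs, formula (4.3), and the second equality in (4.1). For the first equality, let $w\in\mathrm{gr}D^2(F+K)$. There are $\kappa_j\in K$ such that

$$z+t_j\bar z+\tfrac12t_j^2w_j-(0,\kappa_j)\in\mathrm{gr}F,\qquad w_j\to w.$$

By (2.4), $\kappa_j=O(t_j)$. If $|\kappa_j|/t_j^2\to\infty$ along a subsequence, then (3.2) with $s_j=|\kappa_j|$ puts a negative number into $N_F$. Hence a subsequence of $2\kappa_j/t_j^2$ converges to some $\kappa\in K$, and $w-(0,\kappa)\in\mathrm{gr}D^2F$. This proves (4.1). Since $\lambda$ is strictly positive, (4.2) follows.

It remains to examine (RQ). If $Q_z(\bar z)<0$, then

$$Q_z(\bar z)e\in H(0)\subseteq D^2F(0)\subseteq D_S^2F(0),$$

so (RQ) fails.

Let $Q_z(\bar z)>0$. Suppose that a sequence (2.1) witnesses $-\kappa\in D_S^2F(0)$ with $\kappa\in K\setminus\{0\}$. By (2.4), $s_j=O(t_j)$. By (3.2), no subsequence has $t_j^2/s_j\to0$. So we may assume that $2s_j/t_j^2\to\gamma\in[0,\infty)$. Then $-\gamma\kappa\in D^2F(0)$, and (4.4) gives $-\gamma\langle\lambda,\kappa\rangle\ge Q_z(\bar z)>0$. This is impossible. □

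**Remark 4.2.** (i) The only property of $P$ used in the proof is $\Gamma\subseteq\mathrm{gr}P\subseteq\mathrm{gr}F$. The theorem therefore also holds for the efficient and the weakly efficient perturbation maps.

(ii) Suppose that $F$ is locally bounded and has closed graph. At an efficient point, (SQ) is then equivalent to $DF(z)(0)\cap(-K)=\{0\}$. By the first-order theorem quoted in Section 1, $\mathrm{gr}DF(z)$ is a convex cone at $\mathcal H^m$-almost every point. Hence, at almost every point of $\mathrm{gr}P\setminus\Gamma$, no set $DF(z)(\bar u)$ has a minimal point. In this sense the restriction to $\Gamma$ loses nothing.

(iii) For $F(u)=\{-u^2\}$ and $K=\mathbb R_+$, case (I) occurs with equality in (1.1). However, (RQ) fails in every nonzero tangent direction.

In the next two examples, $p=q=1$, $K=\mathbb R_+$, and $F=P=\{\varphi\}$ with $\varphi$ locally Lipschitz. By the Lipschitz property, (RQ) at $u_0$ in the direction $(\bar u,\bar v)$ is equivalent to

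$$\varphi(u_0+t\bar u)\ge\varphi(u_0)+t\bar v\quad\text{for all small }t>0.\tag{4.5}$$

Let $C\subseteq[0,1]$ be the Cantor set obtained by deleting, at stage $j$, the open middle interval of length $3^{-j}/2$ from each of the $2^{j-1}$ remaining intervals. Then $|C|=1/2$.

The first example shows that the second line of (4.3) cannot be removed, even under the hypotheses of [20].

**Example 4.3.** Let $\psi(u)=\mathrm{dist}(u,C)/j$ on the gaps of stage $j$, and $\psi=0$ elsewhere. Put $\varphi(u)=u^2+\psi(u)$.

On each side of each point $u_0$, either $\psi$ is initially affine, or $\psi(u_0)=0$ and the one-sided derivative of $\psi$ vanishes. Since $\psi\ge0$, (4.5) holds at every point for all $\bar v\in DF(z)(\bar u)$.

Each point of $C$ lies within $2^{-j}$ of a point where $\psi=3^{-j}/(4j)$. Hence, at every point of $C$ other than the endpoints of gaps, $1\in D_A^2P(0)$ for one of the two tangent rays. By (4.3), $D^2P(u)=H(u)+K$ at almost every point of $C$. Thus (1.1) is strict on a set of positive measure.

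The second example shows that both signs are needed in case (I).

**Example 4.4.** Let $\varphi(u)=\int_0^u\mathbf 1_{\mathbb R\setminus C}$. At almost every $u_0\in C$ we have $\varphi'(u_0)=0$. Since $\varphi$ is nondecreasing, (RQ) holds there for $\bar z=(1,0)$.

For $t\ge2^{1-j}$, the interval $[u_0,u_0+t]$ contains an interval of length $3^{-j}/2$ disjoint from $C$. Hence $(\varphi(u_0+t)-\varphi(u_0))/t^2\to\infty$ as $t\to0^+$. So $D^2F(z,\bar z)(u)=\emptyset$ for all $u$.

Theorem 4.1 says nothing about frontiers of $\mathcal H^m$-measure zero. Along smooth selections, however, Proposition 3.1 applies whatever the dimension of the frontier. There it removes both hypotheses of [20] almost everywhere.

**Proposition 4.5.** *Let $F$ be locally bounded with closed graph, and let $g\in C^2(\mathbb R^p,\mathbb R^q)$. For almost every $(u_0,\bar u)$ with $g(u_0)\in P(u_0)$, inclusion (1.1) holds for all $u$, where $z=(u_0,g(u_0))$ and $\bar z=(\bar u,g'(u_0)\bar u)$.*

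*Proof.* By Proposition 3.1, $D^2F(u)=b+N$, where $b=g'(u_0)u+g''(u_0)(\bar u,\bar u)$. Let $v$ be properly minimal in this set, with associated cone $K'$. If $-\kappa\in N$ for some $\kappa\in K\setminus\{0\}$, then $b-t\kappa-v\in-K'\setminus\{0\}$ for large $t$. Hence $N\cap(-K)=\{0\}$.

Choose points

$$(\hat u_j,y_j)=z+t_j\bar z+\tfrac12t_j^2w_j\in\mathrm{gr}F,\qquad w_j\to(u,v).$$

For $K_i$ as in (2.2), minimize over the compact set $F(\hat u_j)\cap(y_j-K_i)$ a linear functional that is strictly positive on $K_i\setminus\{0\}$. The minimizer belongs to $P(\hat u_j)$. Letting $i\to\infty$, we find $\kappa_j\in K$ with

$$y_j-\kappa_j\in\mathrm{cl}P(\hat u_j)\subseteq F(\hat u_j).$$

Local boundedness, closedness and the efficiency of $g(u_0)$ imply that $\kappa_j\to0$. By (3.2), the sequence $2\kappa_j/t_j^2$ is bounded. A cluster point $\kappa\in K$ satisfies $v-\kappa\in D^2P(u)\subseteq D^2F(u)$. Since $v$ is minimal, $\kappa=0$. □

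## 5 Rigidity of the Radial-Asymptotic Qualification

Theorem 4.1 shows that (RQ) restricts the sign of the curvature. A sign condition almost everywhere does not by itself give convexity on any open set. We now show that (RQ) at every point does. We first treat real functions, and write

$$d(x,h)=\liminf_{t\to0^+}\frac{\varphi(x+th)-\varphi(x)}t .$$

**Proposition 5.1.** *Let $\varphi$ be Lipschitz on an open ball $B_0\subseteq\mathbb R^m$. Suppose that, for every $x\in B_0$ and every $h$,*

$$\varphi(x+th)\ge\varphi(x)+t\,d(x,h)\quad\text{for all small }t>0.\tag{5.1}$$

*Then $\varphi$ is convex on some ball contained in $B_0$.*

*Proof.* Extend $\varphi$ to a Lipschitz function on $\mathbb R^m$. For $\omega=(x,h)\in B_0\times(\mathbb R^m\setminus\{0\})$, put

$$\rho(\omega,t)=\frac{\varphi(x+th)-\varphi(x)}t,\qquad m_\delta(\omega)=\inf_{0<t\le\delta}\rho(\omega,t).$$

Steps 1 and 2 prove the following statement by contradiction.

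$(*)$ There are open balls $B_1\subseteq B_0$ and $D$ such that $\varphi$ is convex on every segment in $B_1$ parallel to a vector of $D$.

*Step 1. If $(*)$ fails and $a<m_\delta(\omega)$, then every open neighborhood $U$ of $\omega$ contains a point $\omega'$ with*

$$a<m_\delta(\omega')<d(\omega').\tag{5.2}$$

Suppose that $U$ contains no such point. Choose $b>a$, $c>0$ and $\delta'>\delta$ with $m_{\delta'}(\omega)\ge b+c$. For $(x',h')$ near $\omega$, put

$$f(s)=\varphi(x'+sh')-\varphi(x')-bs,\qquad G(s)=\min_{[s,\delta']}f.$$

The function $G$ is Lipschitz and nondecreasing, with $G\le f$ and $G(0)\le0$. When $(x',h')=\omega$, we have $f(s)\ge cs$ on $[0,\delta']$. We can therefore choose a small $\eta<\min\{\delta,\delta'-\delta\}$, and then a neighborhood $U'$ of $\omega$, such that for all $(x',h')\in U'$,

$$(x'+sh',h')\in U\ \ (0\le s\le\eta),\qquad\max_{[0,\eta]}f<\min_{[\delta,\delta']}f,\qquad G(\eta/3)>0.\tag{5.3}$$

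Let $s\in(0,\eta)$ be a point where $f$ and $G$ are differentiable. We claim that

$$G(t)\ge G(s)+G'(s)(t-s)\qquad(s\le t\le\eta).\tag{5.4}$$

If $G(s)<f(s)$, then $G'(s)=0$, and (5.4) is clear.

If $G(s)=f(s)$, then $G'(s)=f'(s)\ge0$ and $m_\delta(x'+sh',h')\ge b>a$. As (5.2) is excluded, this value of $m_\delta$ equals $b+f'(s)$. Thus

$$f(t')\ge f(s)+f'(s)(t'-s)\qquad(s\le t'\le s+\delta).$$

By (5.3), $G(t)=f(t')$ for some $t'\in[t,\delta]$. This gives (5.4).

By (5.4), for fixed $t$ the slope $(G(t)-G(s))/(t-s)$ has nonnegative derivative at almost every $s<t$. Hence $G$ is convex on $[0,\eta]$. Since $G(\eta/3)>G(0)$, it is strictly increasing on $[\eta/3,\eta]$, and so it equals $f$ there.

We have shown that $s\mapsto\varphi(x'+sh')$ is convex on $[\eta/3,\eta]$ for all $(x',h')\in U'$. This gives $(*)$ for small balls around $x+\eta h/2$ and $h$, a contradiction.

*Step 2. Statement $(*)$ holds.*

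Suppose that it fails. We construct compact balls $U_j\subseteq B_0\times(\mathbb R^m\setminus\{0\})$ with centers $\omega_j$, and numbers $\delta_j>0$ and $a_j<m_{\delta_j}(\omega_j)$. The first choice is arbitrary.

Given the data at stage $j$, Step 1 provides $\omega_{j+1}\in\mathrm{int}U_j$ and $a_{j+1}$ such that

$$a_j<m_{\delta_j}(\omega_{j+1})<a_{j+1}<d(\omega_{j+1}).$$

Choose $\delta_{j+1}<\delta_j/2$ with $m_{\delta_{j+1}}(\omega_{j+1})>a_{j+1}$. The function

$$\mu_j(\omega)=\min_{\delta_{j+1}\le t\le\delta_j}\rho(\omega,t)$$

is continuous and equals $m_{\delta_j}$ at $\omega_{j+1}$. So we can choose $U_{j+1}\subseteq U_j$ on which $a_j<\mu_j<a_{j+1}$.

At a point $\omega\in\bigcap_jU_j$, the numbers $\mu_j(\omega)$ increase strictly, and their limit is $d(\omega)$. Hence $\rho(\omega,t)<d(\omega)$ for arbitrarily small $t$. This contradicts (5.1).

*Step 3. The function $\varphi$ is convex on $B_1$.*

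This is clear for $m=1$, so let $m\ge2$. By $(*)$, the distribution $\partial_h^2\varphi$ is a nonnegative measure on $B_1$ for each $h\in D$. The matrices $h\otimes h$, $h\in D$, span the symmetric matrices. Hence $V=\nabla\varphi$ is locally of bounded variation on $B_1$.

The restriction of $DV$ to the jump set $J_V$ is $(V^+-V^-)\otimes\nu\,\mathcal H^{m-1}$, where $\nu$ is the unit normal (see [2, Section 3.9]). Symmetry of $DV$ gives $V^+-V^-=\vartheta\nu$. Testing with a basis chosen in $D$ gives $\vartheta\ge0$.

Fix any unit vector $h$. By the slicing theorem [2, Theorem 3.108], on almost every line parallel to $h$ the restriction $f$ of $\varphi$ has a derivative of locally bounded variation. Its jumps are $\vartheta|\langle\nu,h\rangle|\ge0$.

Suppose that such an $f$ is not convex. Then, for some $\varepsilon>0$ and some affine function $l$, the function $f(s)+\varepsilon s^2-l(s)$ has an interior local maximum, say at $s_0$. Since $f'$ has no downward jump, $f$ is differentiable at $s_0$. Therefore

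$$f(s_0+t)\le f(s_0)+tf'(s_0)-\varepsilon t^2$$

for small $t$, contrary to (5.1). So $\varphi$ is convex on almost every line parallel to $h$ in $B_1$, and by continuity on every such line. □

**Theorem 5.2.** *Let $m=p+q-1$, let $\Omega\subseteq\mathbb R^m$ be open, and let $\varphi:\Omega\to\mathbb R$ be continuous. Suppose that the sheet $\{(x,\varphi(x)):x\in\Omega\}$, in the coordinates (2.3), lies in $\mathrm{gr}F$. Assume that at every point $z$ of this sheet,* (RQ) *holds for $\bar z=0$ and for every $\bar z=(\bar u,\bar v)$ with $\bar v\in\mathrm{PrMin}_KDF(z)(\bar u)$.*

*Then, over $\Omega$, the set $\mathrm{gr}(F+K)$ is the epigraph of $\varphi$, and $\varphi$ is locally convex on a dense open subset of $\Omega$.*

*Proof.* The hypothesis for $\bar z=0$ says that the sheet lies in $\Gamma$. Its points are therefore efficient, so no point of $\mathrm{gr}(F+K)$ lies strictly below it. Every point above it belongs to $\mathrm{gr}(F+K)$, since $e\in K$. This proves the first assertion.

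The sets $\{x\in\Omega:(x,\varphi(x))\in\Gamma_{1/i}\}$ are relatively closed and cover $\Omega$. By Baire's theorem, any nonempty open subset of $\Omega$ contains a ball $B_0$, of diameter less than some $\varepsilon>0$, over which the sheet lies in $\Gamma_\varepsilon$. By Lemma 2.2, $\varphi$ is Lipschitz on $B_0$. In view of Proposition 5.1, it suffices to verify (5.1) there.

Let $x\in B_0$ and $h\in\mathbb R^m$. Put $z=(x,\varphi(x))$, and let $\bar z=(\bar u,\bar v)$ have coordinates $(h,d(x,h))$. Clearly $\bar v\in DF(z)(\bar u)$. We show that $\bar v$ is properly minimal in this set.

Let $\bar v'\in DF(z)(\bar u)$, and take points

$$c_j=z+t_j(\bar u,\bar v')+o(t_j)\in\mathrm{gr}F.$$

After passing to a subsequence, there is $\beta\ge0$ such that

$$z_j:=\big(x+t_jh,\varphi(x+t_jh)\big)=z+t_j(\bar u,\bar v+\beta e)+o(t_j).$$

Apply (2.4) at $z_j$ to the point $c_j$, and divide by $t_j$. In the limit, the vector $v=\bar v'-\bar v-\beta e$ satisfies $\mathrm{dist}(v,-K)\ge\varepsilon|v|$. For $i>1/\varepsilon$, it follows that $v\notin-K_i\setminus\{0\}$. Since $K_i$ is pointed and convex and contains $e$, also $\bar v'-\bar v\notin-K_i\setminus\{0\}$. Thus $\bar v\in\mathrm{PrMin}_KDF(z)(\bar u)$, and (RQ) holds for $\bar z$.

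If (5.1) failed, there would be $t_j\to0^+$ and $s_j>0$ with

$$z+t_j\bar z-s_j(0,e)\in\mathrm{gr}F.$$

Then $-e\in D_S^2F(z,\bar z)(0)$, a contradiction. □

**Remark 5.3.** The dense open set in Theorem 5.2 need not have full measure. The function of Example 4.3 satisfies all the hypotheses. It has a concave corner at the midpoint of every gap, so it is not convex near any point of $C$.

## References

[1] G. Alberti, On the structure of singular sets of convex functions, *Calc. Var. Partial Differential Equations* 2 (1994) 17–27.

[2] L. Ambrosio, N. Fusco and D. Pallara, *Functions of Bounded Variation and Free Discontinuity Problems*, Oxford University Press, Oxford, 2000.

[3] J.P. Aubin and H. Frankowska, *Set-Valued Analysis*, Birkhäuser, Boston, 1990.

[4] N.X.D. Bao and T.H. Cao, Second-order sensitivity of efficient solution maps in parametric vector optimization with set constraints, arXiv:2606.28965, 2026.

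[5] J.W.S. Cassels, Some metrical theorems in Diophantine approximation I, *Proc. Cambridge Philos. Soc.* 46 (1950) 209–218.

[6] K.J. Falconer, Sets with prescribed projections and Nikodym sets, *Proc. London Math. Soc.* 53 (1986) 48–64.

[7] H. Federer, *Geometric Measure Theory*, Springer, Berlin, 1969.

[8] J. Heinonen, *Lectures on Analysis on Metric Spaces*, Springer, New York, 2001.

[9] M.I. Henig, Proper efficiency with respect to cones, *J. Optim. Theory Appl.* 36 (1982) 387–407.

[10] F.C. Liu and W.S. Tai, Approximate Taylor polynomials and differentiation of functions, *Topol. Methods Nonlinear Anal.* 3 (1994) 189–196.

[11] J. Marcinkiewicz and A. Zygmund, On the differentiability of functions and summability of trigonometrical series, *Fund. Math.* 26 (1936) 1–43.

[12] U. Menne and M. Santilli, A geometric second-order-rectifiable stratification for closed subsets of Euclidean space, *Ann. Sc. Norm. Super. Pisa Cl. Sci.* 19 (2019) 1185–1198.

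[13] J.P. Penot, Second-order conditions for optimization problems with constraints, *SIAM J. Control Optim.* 37 (1998) 303–318.

[14] T.H. Pham and T.S. Nguyen, On second-order radial-asymptotic proto-differentiability of the Borwein perturbation maps, *RAIRO Oper. Res.* 56 (2022) 1373–1395.

[15] F. Roger, Les propriétés tangentielles des ensembles euclidiens de points, *Acta Math.* 69 (1938) 99–133.

[16] S. Saks, *Theory of the Integral*, 2nd ed., Monografie Matematyczne, Warsaw, 1937.

[17] D.S. Shi, Contingent derivative of the perturbation map in multiobjective optimization, *J. Optim. Theory Appl.* 70 (1991) 385–396.

[18] E.M. Stein, *Singular Integrals and Differentiability Properties of Functions*, Princeton University Press, Princeton, 1970.

[19] T. Tanino, Sensitivity analysis in multiobjective optimization, *J. Optim. Theory Appl.* 56 (1988) 479–499.

[20] L.T. Tung, Second-order radial-asymptotic derivatives and applications in set-valued vector optimization, *Pacific J. Optim.* 13 (2017) 137–153.

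[21] F.A. Valentine, *Convex Sets*, McGraw-Hill, New York, 1964.

[22] Q.L. Wang and S.J. Li, Sensitivity and stability for the second-order contingent derivative of the proper perturbation map in vector optimization, *Optim. Lett.* 6 (2012) 731–748.
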